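\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\ecrit}{\varepsilon_{\mathrm{crit}}}
\newcommand{\eact}{\varepsilon_{\mathrm{act}}}
\newcommand{\eapp}{\varepsilon_{\mathrm{approx}}}
\newcommand{\Ball}{\mathfrak B(\mathrm R)}
\newcommand{\Qh}{\widehat Q}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\op}{op}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{A short convergence proof for Mirror-Descent Soft Actor-Critic}
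\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Soft actor-critic, policy mirror descent, entropy regularisation, time-varying optimisation}

\begin{document}

\begin{abstract}
Zorba and Valko showed that Soft Actor-Critic with a mirror-descent target, a squashed Gaussian actor and one projected gradient step per iteration converges at rate $\mathcal O(N^{-1/5})$, up to actor and critic approximation errors. We give a short, self-contained proof built on two telescoping sums, one for the log-density of the target and one for the actor loss. The proof never measures the distance from the actor to a minimiser, so it needs no strong convexity. The theorem therefore holds without the eigenvalue assumption on the features, and with a constant that is polynomial rather than exponential in the projection radius. When the original assumptions are all kept, the same argument gives $\mathcal O(N^{-1/3})$ for a larger mirror-descent step.
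\end{abstract}

\maketitle

\section{Introduction}

Soft Actor-Critic (SAC) \citep{haarnoja} trains a stochastic policy by taking gradient steps on its Kullback--Leibler (KL) divergence from a target built from a critic. The target changes after every step. A convergence proof must therefore show that an actor close to the targets performs well, and also that the actor stays close to them.

\citet{zv} did both for a population-level model of SAC whose targets are generated by policy mirror descent. Their main theorem (Theorem~3 there) bounds the optimality gap of the best of $N$ iterates by $\mathcal O(N^{-1/5})$ plus approximation errors. For the first task, they bound the regret of the targets with the three-point lemma and transfer it to the actor through a continuity estimate for the entropy. For the second, they prove that the actor loss is strongly convex, bound the movement of its minimiser, show that the parameters contract towards that minimiser, and convert distances back into losses with a gradient bound.

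In this work we replace each of these chains by one telescoping sum. First, the mirror-descent update expresses the regularised one-step cost of \emph{any} policy as a multiple of its divergence from the new target, plus an increment of the target's log-density. This compares the actor with the optimal policy directly, and the increments telescope. Second, a projected gradient step lowers the actor loss by a fixed multiple of the squared excess loss, while a change of target raises it by only $\mathcal O(\lambda)$, where $\lambda$ is the mirror-descent step size. As the loss is bounded, the squared excess loss is $\mathcal O(N^{-1}+\lambda)$ on average.

\section{Related works}

We know of no proof of the theorem other than the original one. Our argument draws on two lines of work.

\textbf{Mirror descent and actor-critic methods.}
The model, the algorithm and the curvature condition are due to \citet{zv}. We also keep several of their ideas, and prove them here: the uniform bounds and the $\mathcal O(\lambda)$ drift of Lemma~\ref{lem:bounds}, the change of measure in \eqref{eq:change}, and the factorisation \eqref{eq:hessian} of the Hessian. The recursion for log-densities behind Lemma~\ref{lem:bounds} appears in \citet[Lemma~3.3]{zss}. The performance difference identity goes back to \citet{kakade}. Telescoping log-ratios of policies against an optimal policy is familiar from the analysis of natural policy gradient \citep{evendar,agarwal}, and evaluating the regulariser at the new iterate is the viewpoint of composite mirror descent \citep{duchi,lan}.

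\textbf{Time-varying optimisation.}
The tracking argument of \citet{zv} follows a moving minimiser, as in \citet{mokhtari}. One can instead measure change through the values of the losses \citep{besbes,zhao}. Closest to our Lemma~\ref{lem:tracking} is the work of \citet[Theorems~3.2 and~3.3]{kamijima}. Using a potential function, they show that proximal gradient descent tracks smooth convex losses that drift by $\delta$ per round with asymptotic error $\mathcal O(\sqrt\delta)$, and they show that this order is sharp. We claim no novelty for that order. We need only an averaged bound, which follows by summing the one-step descent estimate of \citet{nesterov}.

\section{Contributions}

\begin{itemize}
\item We prove the main theorem of \citet{zv} for the same algorithm, step sizes and error term. The proof dispenses with their three-point lemma (Lemma~6 there), entropy continuity estimate (Theorem~5), strong convexity modulus (Theorem~2), minimiser drift bound (Lemma~9), contraction argument (Lemma~2) and gradient bound (Lemma~8). Beyond calculus and elementary convexity, it uses only the inequalities of Pinsker, Jensen and Cauchy--Schwarz.
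\item The statement we obtain is stronger. The feature covariance may be singular, the curvature condition may hold with equality, and the constant is polynomial in the projection radius. Under the original assumptions, changing one test point in the proof improves the rate to $N^{-1/3}$.
\end{itemize}

\section{Entropy Regularised MDPs}

Let $S$ be a Polish state space, $A=(-1,1)^M$ the action space and $\Lambda$ the uniform probability measure on $A$. Fix a transition kernel $P$, a bounded measurable cost $c$, a discount factor $\gamma\in(0,1)$, a temperature $\tau>0$ and an initial distribution $\rho\in\mathcal P(S)$. The entropy of $m\in\mathcal P(A)$ is $\mathrm H(m):=-\KL(m|\Lambda)\le0$. A policy $\pi\in\mathcal P(A|S)$ has value functions
\[
V_\tau^\pi(s):=\mathbb E_s^\pi\sum_{t\ge0}\gamma^t\big(c(s_t,a_t)-\tau\mathrm H(\pi(\cdot|s_t))\big),
\qquad
Q_\tau^\pi(s,a):=c(s,a)+\gamma\int_S V_\tau^\pi(s')P(ds'|s,a),
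\]
and we set $V_\tau^\pi(\rho):=\int_S V_\tau^\pi\,d\rho$. Its state kernel is $P_\pi(\cdot|s):=\int_AP(\cdot|s,a)\pi(da|s)$ and its occupancy measure is $d_\rho^\pi:=(1-\gamma)\sum_{t\ge0}\gamma^t\rho P_\pi^t$. We write $\pi^*$ for an optimal policy, that is, a minimiser of $V_\tau^\pi(\rho)$, and put $d^*:=d_\rho^{\pi^*}$.

Throughout, $|\cdot|_\infty$ is the supremum norm and $\langle g,m\rangle:=\int_Ag\,dm$. We omit $s$ from formulas that hold state by state. Pinsker's inequality \citep[Lemma~2.5]{tsybakov} says that for bounded measurable $g$ and $m,m'\in\mathcal P(A)$,
\begin{equation}\label{eq:pinsker}
|\langle g,m-m'\rangle|\le|g|_\infty\sqrt{2\KL(m|m')}.
\end{equation}

\section{Soft Actor Critic and Mirror Descent}

Let $\Qh^0,\Qh^1,\dots$ be bounded measurable critic estimates and let $\lambda>0$. The targets $\pi^n$, with log-densities $\ell_n:=\log\frac{d\pi^n}{d\Lambda}$, are defined by $\pi^0=\Lambda$ and
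\[
\pi^{n+1}=\argmin_{m\in\mathcal P(A)}\Big\{\langle\Qh^n+\tau\ell_n,m\rangle+\frac1\lambda\KL(m|\pi^n)\Big\}.
\]
If $\ell_n$ is bounded, the expression in braces differs by a constant from $\lambda^{-1}\KL(m|\tilde m)$, where $\tilde m$ is the probability measure proportional to $e^{-\lambda(\Qh^n+\tau\ell_n)}\pi^n$. By induction, each $\ell_n$ is bounded and
\begin{equation}\label{eq:recursion}
\ell_0=0,\qquad \ell_{n+1}(s,a)=(1-\tau\lambda)\ell_n(s,a)-\lambda\Qh^n(s,a)-z_n(s),
\end{equation}
where $z_n(s)$ is the logarithm of the normalising constant.

\section{Policy Class}

Fix measurable features $x:S\to\mathbb R^{d\times M}$ with $|x(s)|_{\op}\le1$. Let $\xi\sim\mathcal N(0,\Sigma)$, where $\Sigma=\diag(\sigma_1^2,\dots,\sigma_M^2)$ and all $\sigma_i>0$. For $w\in\mathbb R^d$, the squashed Gaussian policy $\pi_w(\cdot|s)$ is the law of $\tanh(x(s)^\top w+\xi)$, with $\tanh$ applied to each coordinate. The algorithm keeps $w$ in the ball $\Ball:=\{w:|w|_2\le\mathrm R\}$, where $\mathrm R>0$ is arbitrary.

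Let $\varphi$ be the density of $\xi$. A change of variables gives
\[
\frac{d\pi_w}{d\Lambda}(s,\tanh u)=2^M\varphi\big(u-x(s)^\top w\big)\prod_{i=1}^M\cosh^2u_i .
\]
Hence, with $b_\Sigma:=\mathbb E\log(2^M\varphi(\xi))=M\log2-\frac12\log\det(2\pi e\Sigma)$,
\begin{equation}\label{eq:representation}
\begin{gathered}
k_n(w,s):=\KL\big(\pi_w(\cdot|s)\,|\,\pi^n(\cdot|s)\big)=b_\Sigma+\mathbb E\,F_n\big(s,x(s)^\top w+\xi\big),\\
F_n(s,u):=2\sum_{i=1}^M\log\cosh u_i-\ell_n(s,\tanh u).
\end{gathered}
\end{equation}

\section{Algorithm}

Fix an actor step size $h>0$ and a replay parameter $\chi>0$. We always assume that
\[
0<\lambda\le\vartheta:=\min\{1/\tau,\,1/\chi\}.
\]
Given the replay law $\rho_n\in\mathcal P(S)$, the actor loss is
\[
f_n(w):=\int_Sk_n(w,s)\,\rho_n(ds),
\]
which \citet{zv} denote by $J_n(w,\pi^n)$. Their algorithm starts from $\rho_0=\rho$ and $w^0\in\Ball$. At iteration $n$ it receives $\Qh^n$, forms $\pi^{n+1}$, and sets
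\begin{equation}\label{eq:algorithm}
\rho_{n+1}=(1-\chi\lambda)\rho_n+\chi\lambda\,d_\rho^{\pi_{w^n}},
\qquad
w^{n+1}=\mathcal P_{\Ball}\big(w^n-h\nabla f_{n+1}(w^n)\big),
\end{equation}
where $\mathcal P_{\Ball}$ is the Euclidean projection. We use the first two of their three assumptions.

\begin{assumption}[Critic oracle]\label{as:oracle}
There are constants $B,\ecrit<\infty$ such that, for all $n$ and $s$, we have $\Qh^n(s,\cdot)\in C^2(A)$, $|\Qh^n|_\infty\le B$ and $|\Qh^n-Q_\tau^{\pi_{w^n}}|_\infty\le\ecrit$.
\end{assumption}

\begin{assumption}[Concentrability]\label{as:conc}
The measure $d^*$ has a density with respect to $\rho$ whose $L^2(\rho)$ norm is at most $A_2<\infty$.
\end{assumption}

Their third assumption is that $\lambda_P:=\lambda_{\min}\big(\int_Sxx^\top d\rho\big)$ is positive. It enters only in Corollary~\ref{cor:fast}.

\section{Main results}

We measure the bias of the policy class exactly as \citet{zv} do.

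\begin{definition}[Approximation error]
Set $\eact^n:=\min_{\Ball}f_n$ and
\[
\eapp(N):=\ecrit+\frac1N\sum_{n=0}^{N-1}(\eact^n)^{1/2}.
\]
\end{definition}

The quantity that we bound is the average optimality gap
\[
\mathcal G_N:=\frac1N\sum_{n=0}^{N-1}\big(V_\tau^{\pi_{w^n}}(\rho)-V_\tau^{\pi^*}(\rho)\big).
\]
Two constants describe the size of the loss and its change per iteration:
\[
K:=|b_\Sigma|+\mathrm R^2+\tr\Sigma+\frac{2B}\tau,\qquad\delta:=(4B+\chi K)\lambda.
\]

\begin{lemma}[Uniform bounds]\label{lem:bounds}
Let Assumption~\ref{as:oracle} hold. For all $n\ge0$, $s\in S$ and $w\in\Ball$,
\[
|\ell_n|_\infty\le\frac{2B}\tau,\qquad|\ell_{n+1}-\ell_n|_\infty\le4B\lambda,\qquad0\le k_n(w,s)\le K,\qquad f_{n+1}(w)\le f_n(w)+\delta.
\]
Moreover, $f_n$ is finite on all of $\mathbb R^d$.
\end{lemma}

The proof is in Appendix~\ref{app:background}. The first telescoping sum bounds the optimality gap by the losses at which the algorithm takes its gradients.

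\begin{theorem}\label{thm:value}
Let Assumptions~\ref{as:oracle} and~\ref{as:conc} hold, and put $C_0:=A_2(\tau\sqrt K+4\sqrt2B)/\sqrt{1-\gamma}$. For all $N\ge1$,
\[
(1-\gamma)\,\mathcal G_N\le\frac{2B}{\tau\lambda N}+2\ecrit+\frac{C_0}N\sum_{n=0}^{N-1}f_{n+1}(w^n)^{1/2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:value}. To control these losses we need convexity, which comes from the Legendre-type operator of \citet{zv}.

\begin{definition}[Critic curvature]
For $a\in A$ and $g\in C^2(A)$, let $D(a):=\diag(1-a_i^2)_{i\le M}$ and
\[
(\mathcal Tg)(a):=D(a)^{1/2}\,\nabla^2g(a)\,D(a)^{1/2}-2\diag\big(a_i\partial_ig(a)\big)_{i\le M}.
\]
Set $R_{\Qh}:=\sup_{n,s,a}|\mathcal T(\Qh^n(s,\cdot))(a)|_{\op}$ and $L:=2+R_{\Qh}/\tau$.
\end{definition}

\begin{theorem}\label{thm:convex}
Let Assumption~\ref{as:oracle} hold and let $R_{\Qh}\le2\tau$. Then each $f_n$ is differentiable, and for all $v,w\in\mathbb R^d$,
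\begin{equation}\label{eq:convex}
0\le f_n(v)-f_n(w)-\nabla f_n(w)^\top(v-w)\le\frac L2|v-w|_2^2.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:convex}. The second telescoping sum bounds the excess losses
\[
e_n:=f_{n+1}(w^n)-\eact^{n+1}\in[0,K].
\]

\begin{lemma}[Actor tracking]\label{lem:tracking}
Under the hypotheses of Theorem~\ref{thm:convex}, if $0<h\le1/L$, then for all $N\ge1$,
\[
\frac1N\sum_{n=0}^{N-1}e_n^2\le\frac{8K}h\Big(\frac KN+\delta\Big).
\]
\end{lemma}

The proof is in Appendix~\ref{app:tracking}. Together the two sums give the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:oracle} and~\ref{as:conc} hold, let $R_{\Qh}\le2\tau$ and let $0<h\le\tau/(2\tau+R_{\Qh})$. For all $N\ge1$ and $0<\lambda\le\vartheta$, the iterates \eqref{eq:algorithm} satisfy
\begin{equation}\label{eq:general}
\mathcal G_N\le C_1\bigg(\frac1{\lambda N}+\Big(\frac1{hN}+\frac\lambda h\Big)^{1/4}+\eapp(N)\bigg),
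\end{equation}
where $C_1$ depends only on $\gamma,\tau,\chi,B,A_2$ and $K$. In particular, for $\lambda=\vartheta/(2N^{4/5})$,
\begin{equation}\label{eq:main}
\min_{0\le r\le N-1}V_\tau^{\pi_{w^r}}(\rho)-V_\tau^{\pi^*}(\rho)\le\mathcal G_N\le C\big(N^{-1/5}+\eapp(N)\big),
\end{equation}
where $C$ depends only on the same quantities and on $h$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Theorem~3 of \citet{zv} is the best-iterate bound in \eqref{eq:main} under the stronger hypotheses $\lambda_P>0$, $R_{\Qh}<2\tau$ and $h<\tau/(2\tau+R_{\Qh})$. Their constant contains a negative power of a strong convexity modulus of order $\lambda_Pe^{-2\mathrm R}$. With the other parameters fixed, ours is $\mathcal O(1+\mathrm R^2)$.

Strong convexity is thus unnecessary for the rate $N^{-1/5}$. When it is available, it gives a better one.

\begin{corollary}\label{cor:fast}
In Theorem~\ref{thm:main}, suppose also that $\lambda_P>0$ and $R_{\Qh}<2\tau$. For $\lambda=\vartheta/(2N^{2/3})$,
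\[
\mathcal G_N\le C'\big(N^{-1/3}+\eapp(N)\big),
\]
where $C'$ depends only on $\gamma,\tau,\chi,B,A_2,\mathrm R,\Sigma,h,\lambda_P$ and $R_{\Qh}$.
\end{corollary}

The proof is in Appendix~\ref{app:fast}, which is not needed for Theorem~\ref{thm:main}.

\section{Conclusion and limitations}

Convergence of mirror-descent SAC follows from the recursion for the target's log-density and from the fact that the actor loss is bounded, convex, smooth and slowly varying. Nothing has to be known about the location or uniqueness of its minimisers.

The limitations of the model remain: gradients are exact, the critic is an oracle, and its curvature must be small relative to the temperature. The term $\eapp(N)$ depends on the run, and hence on $\lambda$. We do not claim that either exponent is optimal.

\appendix

\section{Background}\label{app:background}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
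Fix $s$ and write $\osc g:=\sup_ag-\inf_ag$, which is unaffected by the term $z_n(s)$. By \eqref{eq:recursion}, $\osc\ell_{n+1}\le(1-\tau\lambda)\osc\ell_n+2B\lambda$, so $\osc\ell_n\le2B/\tau$ by induction. Using \eqref{eq:recursion} again,
\[
\osc(\ell_{n+1}-\ell_n)=\lambda\osc(\tau\ell_n+\Qh^n)\le4B\lambda.
\]
Both $\ell_n$ and $\ell_{n+1}-\ell_n$ are logarithms of ratios of probability densities. Such a function $g$ has $\inf g\le0\le\sup g$, and so $|g|\le\osc g$. This proves the first two bounds.

Since $2\log\cosh t\le t^2$, formula \eqref{eq:representation} gives
\[
0\le k_n(w,s)\le|b_\Sigma|+|w|_2^2+\tr\Sigma+2B/\tau\qquad(w\in\mathbb R^d).
\]
This proves the third bound and the finiteness of $f_n$. Finally, let $w\in\Ball$. Then $k_{n+1}-k_n=\langle\ell_n-\ell_{n+1},\pi_w\rangle\le4B\lambda$ and $\rho_{n+1}\le\rho_n+\chi\lambda d_\rho^{\pi_{w^n}}$, so
\[
f_{n+1}(w)\le4B\lambda+\int_Sk_n(w,s)\,\rho_{n+1}(ds)\le4B\lambda+f_n(w)+\chi\lambda K.\qedhere
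\]
\end{proof}

The next identity is standard. We include its proof because the log-density of $\pi_w$ is unbounded.

\begin{lemma}[Performance difference]\label{lem:pd}
For $p=\pi_w$ with $w\in\Ball$,
\[
(1-\gamma)\big(V_\tau^p(\rho)-V_\tau^{\pi^*}(\rho)\big)=\int_S\Big(\langle Q_\tau^p,p-\pi^*\rangle-\tau\mathrm H(p)+\tau\mathrm H(\pi^*)\Big)\,d^*(ds).
\]
\end{lemma}

\begin{proof}
Since $-\mathrm H(p)=k_0(w,\cdot)$ is bounded, so is $V_\tau^p$, and conditioning on the first step gives $V_\tau^p=\langle Q_\tau^p,p\rangle-\tau\mathrm H(p)$. As $(1-\gamma)\rho=d^*-\gamma d^*P_{\pi^*}$ and $\gamma P_{\pi^*}V_\tau^p=\langle Q_\tau^p-c,\pi^*\rangle$, we get
\[
(1-\gamma)V_\tau^p(\rho)=\int_S\Big(\langle Q_\tau^p,p\rangle-\tau\mathrm H(p)-\langle Q_\tau^p-c,\pi^*\rangle\Big)\,d^*(ds).
\]
Now subtract $(1-\gamma)V_\tau^{\pi^*}(\rho)=\int_S\big(\langle c,\pi^*\rangle-\tau\mathrm H(\pi^*)\big)d^*(ds)$, which is finite by optimality.
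\end{proof}

\section{Proof of Theorem \ref{thm:value}}\label{app:value}

\begin{proof}
Let $\beta:=\lambda^{-1}-\tau\in[0,\lambda^{-1}]$ and $g_n:=\beta(\ell_n-\ell_{n+1})$. By Lemma~\ref{lem:bounds},
\begin{equation}\label{eq:g}
|g_n|_\infty\le4B,\qquad\langle g_n,\pi^{n+1}\rangle=-\beta\KL(\pi^{n+1}|\pi^n)\le0,\qquad-\sum_{n=0}^{N-1}g_n=\beta\ell_N\le\frac{2B}{\tau\lambda}.
\end{equation}
The recursion \eqref{eq:recursion} can be written as $\Qh^n+\tau\ell_{n+1}=g_n-z_n/\lambda$. Every $m\in\mathcal P(A)$ satisfies $-\mathrm H(m)=\KL(m|\pi^{n+1})+\langle\ell_{n+1},m\rangle$, and therefore
\begin{equation}\label{eq:identity}
\langle\Qh^n,m\rangle-\tau\mathrm H(m)=\tau\KL(m|\pi^{n+1})+\langle g_n,m\rangle-z_n/\lambda.
\end{equation}
Put $p:=\pi_{w^n}$ and $k:=k_{n+1}(w^n,\cdot)=\KL(p|\pi^{n+1})$. Subtract \eqref{eq:identity} at $m=\pi^*$ from \eqref{eq:identity} at $m=p$. Since $\KL(\pi^*|\pi^{n+1})\ge0$ and $\langle g_n,\pi^{n+1}\rangle\le0$, we obtain
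\begin{equation}\label{eq:statewise}
\begin{aligned}
\langle\Qh^n,p-\pi^*\rangle-\tau\mathrm H(p)+\tau\mathrm H(\pi^*)
&\le\tau k+\langle g_n,p-\pi^{n+1}\rangle-\langle g_n,\pi^*\rangle\\
&\le\big(\tau\sqrt K+4\sqrt2B\big)\sqrt k-\langle g_n,\pi^*\rangle,
\end{aligned}
\end{equation}
where the second line uses $k\le K$ and \eqref{eq:pinsker}.

The law $\rho_{n+1}$ is a convex combination of $\rho$ and occupancy measures, each of which dominates $(1-\gamma)\rho$. By Cauchy--Schwarz and Assumption~\ref{as:conc},
\begin{equation}\label{eq:change}
\int_S\sqrt{k(s)}\,d^*(ds)\le A_2\Big(\int_Sk\,d\rho\Big)^{1/2}\le\frac{A_2}{\sqrt{1-\gamma}}\,f_{n+1}(w^n)^{1/2}.
\end{equation}
Replacing $Q_\tau^p$ by $\Qh^n$ in Lemma~\ref{lem:pd} costs at most $2\ecrit$. Hence \eqref{eq:statewise} and \eqref{eq:change} give
\[
(1-\gamma)\big(V_\tau^{\pi_{w^n}}(\rho)-V_\tau^{\pi^*}(\rho)\big)\le2\ecrit+C_0f_{n+1}(w^n)^{1/2}-\int_S\langle g_n,\pi^*\rangle\,d^*(ds).
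\]
Average over $0\le n<N$ and apply the last bound in \eqref{eq:g}.
\end{proof}

\begin{remark}
Theorem~1 of \citet{zv}, which we do not need, also follows. By Lemma~\ref{lem:bounds}, $k\le k_n(w^n,\cdot)+4B\lambda$ and $\pi^{n+1}\ge(1-4B\lambda)\pi^n$, whence $\langle g_n,\pi^n-\pi^{n+1}\rangle\le32B^2\lambda$. We may thus replace $\pi^{n+1}$ by $\pi^n$ in \eqref{eq:statewise}, and $f_{n+1}(w^n)$ by $f_n(w^n)$ in Theorem~\ref{thm:value}, at an additive cost of $(4\tau B+32B^2)\lambda$. Splitting $f_n(w^n)^{1/2}\le(f_n(w^n)-\eact^n)^{1/2}+(\eact^n)^{1/2}$ then gives their bound.
\end{remark}

\section{Proof of Theorem \ref{thm:convex}}\label{app:convex}

\begin{proof}
The operator $\mathcal T$ is linear and vanishes on constants. So \eqref{eq:recursion} gives $|\mathcal T\ell_{n+1}|_{\op}\le(1-\tau\lambda)|\mathcal T\ell_n|_{\op}+\lambda R_{\Qh}$, and by induction $|\mathcal T\ell_n|_{\op}\le R_{\Qh}/\tau\le2$. For $a=\tanh u$ we have $da_i/du_i=1-a_i^2$ and $d^2a_i/du_i^2=-2a_i(1-a_i^2)$. The chain rule and $D(a)\preceq I$ therefore yield
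\begin{equation}\label{eq:hessian}
\nabla_u^2F_n(s,u)=D(a)^{1/2}\big(2I-(\mathcal T\ell_n)(s,a)\big)D(a)^{1/2},
\qquad 0\preceq\nabla_u^2F_n\preceq LI.
\end{equation}
As $|x(s)|_{\op}\le1$, the Hessian of $w\mapsto F_n(s,x(s)^\top w+\xi)$ also lies between $0$ and $LI$. Averaging over $\xi$ and $s$ preserves convexity, so by \eqref{eq:representation} both $f_n$ and $\frac L2|\cdot|_2^2-f_n$ are finite convex functions on $\mathbb R^d$.

Take a subgradient of each at $w$. Their sum is a subgradient of $\frac L2|\cdot|_2^2$, so they have the form $y$ and $Lw-y$. The two subgradient inequalities are then the two sides of \eqref{eq:convex} with $y$ in place of $\nabla f_n(w)$. In particular, $f_n$ is differentiable at $w$ with gradient $y$.
\end{proof}

\section{Proof of Lemma \ref{lem:tracking}}\label{app:tracking}

\begin{proof}
Write $f:=f_{n+1}$. Let $w_*$ be any minimiser of $f$ on $\Ball$ and let $\Delta:=w_*-w^n$. Completing the square shows that $w^{n+1}$ minimises
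\[
v\mapsto f(w^n)+\nabla f(w^n)^\top(v-w^n)+\frac1{2h}|v-w^n|_2^2
\]
over $\Ball$. This quadratic dominates $f$, by \eqref{eq:convex} and $h\le1/L$. Testing it at $v=w^n+t\Delta$ gives
\begin{equation}\label{eq:descent}
f(w^{n+1})\le f(w^n)+t\,\nabla f(w^n)^\top\Delta+\frac{t^2}{2h}|\Delta|_2^2\qquad(0\le t\le1).
\end{equation}
By convexity, $\nabla f(w^n)^\top\Delta\le-e_n$. Also $|\Delta|_2^2\le4\mathrm R^2\le4K$. Choose $t=he_n/(4K)$, which lies in $[0,1]$ because $e_n\le K$ and $h\le\frac12$. With the last bound of Lemma~\ref{lem:bounds}, this gives
\begin{equation}\label{eq:telescope}
\frac h{8K}\,e_n^2\le f_{n+1}(w^n)-f_{n+1}(w^{n+1})\le f_n(w^n)-f_{n+1}(w^{n+1})+\delta.
\end{equation}
Summed over $0\le n<N$, the right-hand side equals $f_0(w^0)-f_N(w^N)+N\delta\le K+N\delta$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
The condition on $h$ is $h\le1/L$. We have $f_{n+1}(w^n)^{1/2}\le e_n^{1/2}+(\eact^{n+1})^{1/2}$ and $\eact^N\le K$. By Jensen's inequality, $\frac1N\sum e_n^{1/2}\le(\frac1N\sum e_n^2)^{1/4}$. Lemma~\ref{lem:tracking} therefore gives
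\[
\frac1N\sum_{n=0}^{N-1}f_{n+1}(w^n)^{1/2}
\le\bigg(\frac{8K}h\Big(\frac KN+(4B+\chi K)\lambda\Big)\bigg)^{1/4}+\frac{\sqrt K}N+\frac1N\sum_{n=0}^{N-1}(\eact^n)^{1/2}.
\]
Inserting this in Theorem~\ref{thm:value} and using $1/N\le(hN)^{-1/4}$ proves \eqref{eq:general}. For $\lambda=\vartheta/(2N^{4/5})$,
\[
\frac1{\lambda N}=\frac2\vartheta N^{-1/5},\qquad
\Big(\frac1{hN}+\frac\lambda h\Big)^{1/4}\le\Big(\frac{2+\vartheta}{2h}\Big)^{1/4}N^{-1/5}.
\]
Since a minimum is at most an average, \eqref{eq:main} follows.
\end{proof}

\section{Proof of Corollary \ref{cor:fast}}\label{app:fast}

\begin{proof}
We first recover the strong convexity modulus of \citet{zv}. Put
\[
\alpha:=\frac{2-R_{\Qh}/\tau}{\cosh^2(\mathrm R+\max_i\sigma_i)},\qquad
\kappa:=(1-\gamma)\,\alpha\,\lambda_P\,\mathbb P(|\xi_1|\le\sigma_1)\in(0,2].
\]
By \eqref{eq:hessian}, $\nabla_u^2F_n\succeq(2-R_{\Qh}/\tau)\diag(\cosh^{-2}u_i)_{i\le M}$. Hence on $\Ball$ the Hessian of $w\mapsto F_n(s,x(s)^\top w+\xi)$ dominates the matrix $\alpha\,x(s)\diag(\mathbf 1_{|\xi_i|\le\sigma_i})_{i\le M}\,x(s)^\top$, which does not depend on $w$. Averaging over $\xi$ and over $s\sim\rho_n$, and using $\rho_n\ge(1-\gamma)\rho$, shows that $f_n$ is $\kappa$-strongly convex on $\Ball$.

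In \eqref{eq:descent} we now have $\nabla f(w^n)^\top\Delta\le-e_n-\frac\kappa2|\Delta|_2^2$. The choice $t=h\kappa\le1$ cancels the quadratic terms and replaces the left-hand side of \eqref{eq:telescope} by $h\kappa e_n$. Summing and applying Jensen's inequality,
\[
\frac1N\sum_{n=0}^{N-1}e_n^{1/2}\le\Big(\frac{K/N+\delta}{h\kappa}\Big)^{1/2}.
\]
The argument of Appendix~\ref{app:main} then gives \eqref{eq:general} with exponent $\frac12$ in place of $\frac14$, and with a constant that also depends on $\kappa$. For $\lambda=\vartheta/(2N^{2/3})$, its first two terms are $\mathcal O(N^{-1/3})$.
\end{proof}

\end{document}
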